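\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\pr}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ncomp}{\texttt{NCOMP}}

\title{Batched Dueling Bandits with Non-Adaptive Batch Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the batched $K$-armed dueling bandit problem, a learner makes $T$ noisy pairwise comparisons in $B$ parallel batches. The known algorithms choose the size of each batch after seeing all earlier feedback. We show that this freedom saves a factor of two or three in the number of batches, depending on how regret is measured. Assume strong stochastic transitivity and the stochastic triangle inequality, and let $g\approx (T/K)^{1/B}$. If batch sizes are fixed in advance, the optimal worst-case regret is $\min\{K^2g,Kg^2\}/\emin$, up to logarithmic factors and two batches. The lower bound holds even if each size only has to be announced one batch early. For instance-dependent regret with many arms, fixed sizes cost more: the optimal bound is $g^{3-o(1)}\sum_j 1/\eps_j$. Both lower bounds are matched by a single algorithm, which maintains a nested family of seed sets. For multi-armed bandits with fixed batch sizes, exponents $1$ and $2$ are known to be achievable in place of our $2$ and $3$.
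\end{abstract}

\section{Introduction}

In the $K$-armed dueling bandit problem~\cite{YBKJ12}, a learner repeatedly picks two of $K$ alternatives and observes a noisy preference between them. A typical application is the tuning of a search engine, where two rankers are interleaved and user clicks decide the duel. A large system cannot revise its experiment after each click. For this reason, Agarwal, Ghuge and Nagarajan~\cite{AGN22} introduced the \emph{batched} problem, in which the comparisons are made in a few parallel rounds, and gave trade-offs between regret and the number of rounds.

A batched policy makes two kinds of decisions: which pairs to compare, and how long each batch lasts. The algorithms of~\cite{AGN22} make both decisions adaptively. In practice the second is often made early, since traffic has to be reserved and reviews have to be scheduled. For multi-armed bandits, Gao et al.~\cite{GHRZ19} showed that fixing all batch sizes in advance changes the worst-case regret by only logarithmic factors. For dueling bandits, \cite{AGN22} remark that adaptive sizes may help, but do not study the question.

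We determine how much they help. Announcing the size of each batch just one batch early \emph{doubles} the number of batches needed for a given regret. Fixing all sizes at the start costs nothing more for worst-case regret, but it \emph{triples} the number of batches for instance-dependent regret. In particular, two apparent inefficiencies in~\cite{AGN22} are the $K^2$ factor of their all-pairs algorithm and the $2B+1$ rounds of their algorithm with regret linear in $K$. We show that a policy with non-adaptive batch sizes must suffer one of the two.

\subsection{Preliminaries}

There are $K\ge2$ arms and a known horizon $T\ge K$. When arms $i$ and $j$ (possibly equal) are compared, $i$ wins with probability $\frac12+\eps_{i,j}$, independently of all other comparisons. Here $\eps_{i,j}=-\eps_{j,i}\in(-\frac12,\frac12)$. We assume that the arms can be numbered $1,\dots,K$, in a way unknown to the learner, so that for all $i\le j\le k$ we have $\eps_{i,j}\ge0$ and
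\[
\max\{\eps_{i,j},\eps_{j,k}\}\ \le\ \eps_{i,k}\ \le\ \eps_{i,j}+\eps_{j,k}.
\]
The left inequality is \emph{strong stochastic transitivity} (SST), and the right one is the \emph{stochastic triangle inequality} (STI). Checking the three possible positions of an arm $p$ shows that SST implies
\begin{equation}\label{eq:mono}
\eps_{i,p}\ge\eps_{j,p}\qquad\text{for all $i\le j$ and all $p$.}
\end{equation}

The \emph{gap} of arm $j$ is $\eps_j=\eps_{1,j}$. We assume that the best arm is unique, so $\eps_j>0$ for $j\neq1$. Comparing $i$ with $j$ costs $(\eps_i+\eps_j)/2$, and the regret $R(T)$ is the total cost of the $T$ comparisons. Let
\[
\emin=\min_{j\ne1}\eps_j\qquad\text{and}\qquad H=\sum_{j\ne1}\frac1{\eps_j},\qquad\text{so that}\qquad K\le H\le \frac K{\emin}.
\]
A policy has \emph{worst-case overhead} $q$ if $\E[R(T)]\le qK/\emin$ on every instance. It has \emph{instance-dependent overhead} $q$ if $\E[R(T)]\le qH$ on every instance, which is a stronger guarantee. The notation $\widetilde O$ hides powers of $\log T$.

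\subsection{Batch Policies}\label{sec:policies}

A policy splits the $T$ comparisons into $B\le T$ batches, some of which may be empty. The pairs compared in batch $r$ depend on the policy's random bits and on the outcomes of batches $1,\dots,r-1$. We distinguish three rules for the \emph{size} of batch $r$. Under each rule, the size may depend on the random bits.
\begin{itemize}
\item \emph{Adaptive sizes:} it may also depend on the outcomes of batches $1,\dots,r-1$.
\item \emph{Announced sizes:} it may also depend on the outcomes of batches $1,\dots,r-2$.
\item \emph{Fixed sizes:} it may not depend on any outcome.
\end{itemize}
Each rule is more restrictive than the one before. A policy with $B$ batches of adaptive sizes becomes a policy with $2B-1$ batches of announced sizes if we insert an empty batch between every two consecutive batches.

\subsection{Results and Techniques}

\begin{table}
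\centering
{\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|cc|cc|}
\hline
 & \multicolumn{2}{c|}{Worst-case overhead} & \multicolumn{2}{c|}{Instance-dependent overhead}\\
Batch sizes & Necessary & Sufficient & Necessary & Sufficient\\
\hline
Adaptive & $b$ & $b+o(b)$ & $b$ & $b+o(b)$\\
\hline
Announced & $\boldsymbol{2b-1}$ & $2b+o(b)$ & $\boldsymbol{2b-1}$ & $2b+o(b)$\\
\hline
Fixed & $\boldsymbol{2b-1}$ & $\boldsymbol{2b+1}$ & $\boldsymbol{3b-\lceil\log_2b\rceil-2}$ & $\boldsymbol{3b+1}$\\
\hline
\end{tabular}}
\caption{Number of batches for overhead $\widetilde O((T/K)^{1/b})$, in the setting of Corollary~\ref{cor:main}. Bold entries are new. The other upper bounds follow from~\cite{AGN22}.}
\label{table:results}
\end{table}

Table~\ref{table:results} summarizes the results. We begin with what fixed sizes can achieve.

\begin{theorem}\label{thm:ub}
Let $B>1$ and $g=(T/K)^{1/(B-1)}$. There is an algorithm with at most $B$ batches of fixed sizes that, on every instance satisfying SST and STI, has both
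\begin{align*}
\E[R(T)]&=O(B\log^8T)\cdot\frac{\min\{K^2g,\ Kg^2\}}{\emin},\\
\E[R(T)]&=O(B\log^8T)\cdot\min\{K^2g,\ g^3\}\cdot H.
\end{align*}
\end{theorem}

As in~\cite{AGN22}, the algorithm finds a good arm in a random \emph{seed set} and uses it to eliminate other arms. Since it cannot shorten a batch when a seed set turns out to be poor, it must have a better seed set ready in advance. It therefore runs eliminations inside logarithmically many nested seed sets at once. A rule based only on the sizes of these sets retires each one before its arms become too costly to play.

Our main results show that the exponents $2$ and $3$ in Theorem~\ref{thm:ub} cannot be improved.

\begin{theorem}\label{thm:lb2}
Let $B\ge1$ and $h=(T/K)^{1/(B+1)}$. For every policy with $B$ batches of announced sizes, there is an instance satisfying SST and STI on which
\[
\E[R(T)]=\Omega\left(\frac{\min\{K^2h,\ Kh^2\}}{B^4\,\emin}\right).
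\]
If $K^3\le h$, there is also such an instance on which $\E[R(T)]=\Omega(K^2h/B^4)\cdot H$.
\end{theorem}

The range of interest is $B=O(\log T)$. In this range, Theorems~\ref{thm:ub} and~\ref{thm:lb2} determine the worst-case regret for announced and for fixed sizes, for all $K$ and $T$, up to logarithmic factors and two batches. The two terms correspond to two bounds of~\cite{AGN22}: $\widetilde O(K^2T^{1/B}/\emin)$ in $B$ rounds, and $\widetilde O(KT^{1/B}/\emin)$ in $2B+1$ rounds.

The hard instance hides two good arms among $K$ otherwise tied arms. It takes one batch to find the two arms. During that batch they are rarely compared with each other, and their comparisons with other arms do not reveal which of them is better. So they are still unresolved in the next batch, whose size was announced before they were noticed.

\begin{theorem}\label{thm:lb3}
Let $B\ge1$ and $m\ge0$ be integers, let $h=(T/K)^{1/(B+m+1)}$, and suppose that $K\ge h^{m+1}$. For every policy with $B$ batches of fixed sizes, there is an instance satisfying SST and STI on which
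\[
\E[R(T)]=\Omega\left(\frac{h^{\,3-2^{-m}}}{B^4(m+1)^6}\right)\cdot H .
\]
\end{theorem}

Here the two good arms are hidden behind $m$ tiers of decoys, and no tier contributes much more to $H$ than the worst arms do. Each batch has to be spread over the decoys that survived the previous one. As a result, elimination falls behind its sequential pace by factors $h^{1/2},h^{3/4},h^{7/8},\dots$, which in the limit gives a third factor of $h$.

Both lower bounds also hold for the larger class of instances with a Condorcet winner. Combining our theorems with the recursive algorithm of~\cite{AGN22} separates all three rules.

\begin{corollary}\label{cor:main}
Fix an integer $b\ge2$ and let $\kappa=\lceil\log_2b\rceil+1$. Let $K=q^\kappa$ and $T=Kq^b$, where the integer $q$ tends to infinity. The least number of batches that allows overhead $\widetilde O(q)$ satisfies the bounds in Table~\ref{table:results}. In particular, for instance-dependent overhead and large $b$, it is $(1+o(1))b$ with adaptive sizes, $(2+o(1))b$ with announced sizes, and $(3+o(1))b$ with fixed sizes.
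\end{corollary}

The bold entries of the table also hold for every larger $\kappa$. Our instance-dependent bounds for fixed sizes match when $K$ is small ($K^3\le h$) and in the limit where $K$ is a large power of $h$. We do not determine the exact exponent in between, and we have not optimized the logarithmic factors.

\section{Related Work}

Dueling bandits under SST and STI were introduced by Yue et al.~\cite{YBKJ12}; see also~\cite{YJ11}. In the sequential setting, regret $O(H\log T)$ is achievable even if one assumes only a Condorcet winner~\cite{SG22}. The batched problem is due to~\cite{AGN22}. Besides the two worst-case bounds quoted above, they prove the following under SST and STI, using adaptive sizes (Theorem~1.4 of the arXiv version). For integers $B>1$ and $m\ge0$, and any $\eta\in(0,1)$, there is a policy with $B+m$ batches and
\begin{equation}\label{eq:agn}
\E[R(T)]=O\left(mK^\eta+K^{(1-\eta)^m}\right)\cdot T^{1/B}\log(KTB)\cdot H .
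\end{equation}
Their lower bound covers adaptive sizes and grows with the horizon as $T^{1/B}$. A later paper~\cite{AGN22b} improves the upper bound in the Condorcet setting, again with adaptive sizes. We know of no earlier lower bound for batched dueling bandits in which the overhead grows faster than $T^{1/B}$.

Batched multi-armed bandits were studied in~\cite{PRCS16,GHRZ19,EKMM21}. In our terminology, fixed sizes give worst-case overhead $\widetilde O(T^{1/B})$~\cite{GHRZ19}, and adaptive sizes give instance-dependent overhead $\widetilde O(T^{1/B})$~\cite{EKMM21}. From~\cite{GHRZ19} we take the device of comparing the batch sizes of a policy with a geometric reference grid.

The closest work to ours is that of Qiao and Wu~\cite{QW26}, on multi-armed bandits with batch sizes imposed from outside. When each batch is at most $\alpha$ times as long as its past, they obtain instance-dependent overhead $\widetilde O(\alpha^2)$. This is $\widetilde O(T^{2/B})$ on a geometric grid. They also prove a lower bound of $\Omega(\alpha^{3/2})$ for a particular three-batch schedule, by hiding a nearly tied pair of arms. Our instances use a hidden pair as well. The new features are that the pair can be ordered only by comparing its two arms with each other, that it is hidden behind many tiers, and that the bounds hold for every schedule. Theorem~\ref{thm:lb3} shows that the upper bound of~\cite{QW26} does not extend to dueling bandits.

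Finding a maximum in few rounds of comparisons goes back to Valiant~\cite{Val75}. The use of pivots from a random sample for this purpose is due to Reischuk~\cite{Rei85}, and nested samples are used for parallel selection in~\cite{BMW16}. Hierarchies of decoy arms appear in round lower bounds for best-arm identification~\cite{AAAK17,TZZ19}. These papers count comparisons or samples, and do not charge for the quality of the arms that are played.

\section{An Algorithm with Fixed Batch Sizes}\label{sec:alg}

We now describe the algorithm of Theorem~\ref{thm:ub}, which we call \ncomp. Set
\[
g=(T/K)^{1/(B-1)},\qquad n_r=Kg^{r-1},\qquad L=\lceil10\log_2T\rceil .
\]
Batch $r$ has size $\lceil n_r\rceil$, except that the last batch is cut off at the horizon. There are at most $B$ batches because $n_B=T$.

\paragraph{Levels.} The algorithm has levels $\ell=0,\dots,L-1$. The seed set $\cS_0$ contains all arms, and $\cS_\ell$ contains each arm of $\cS_{\ell-1}$ independently with probability $\frac12$. Level $\ell$ keeps its own active set $\A^\ell\subseteq\cS_\ell$, consisting of the arms that could still be the best of $\cS_\ell$. Deleting an arm from one active set does not affect the others.

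Level $0$ is always \emph{live}. A level $\ell\ge1$ is live if level $\ell-1$ is live and
\begin{equation}\label{eq:live}
|\A^i|>L\,2^{\ell-i}\qquad\text{for some }i<\ell .
\end{equation}
The \emph{pool} is the union of the active sets of the live levels. Only arms in the pool are played. The purpose of~\eqref{eq:live} is that such a large set $\A^i$ is very likely to contain an arm worse than the best arm of $\cS_\ell$, so level $\ell$ is still useful.

\paragraph{Tests.} At the start of batch $r$, each live active set is put in a fresh uniformly random order. For all live levels $\ell,\ell'$ (possibly equal) and each position $w\le|\A^{\ell'}|$, we \emph{test} $\A^\ell$ against the $w$-th arm $p$ of $\A^{\ell'}$. This test has parameters
\begin{equation}\label{eq:test}
c=\left\lfloor\frac{n_r}{L^3\,w\,|\A^\ell|}\right\rfloor
\qquad\text{and}\qquad
\gamma=L^2\sqrt{\frac{w\,|\A^\ell|}{n_r}} .
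\end{equation}
It compares every $j\in\A^\ell$ with the \emph{pivot} $p$ exactly $c$ times. The estimate $\widehat\eps_{j,p}$ is the fraction of these comparisons won by $j$, minus $\frac12$; it is $0$ if $c=0$. The test \emph{rejects} $j$ if
\[
\widehat\eps_{j,p}<\max_{i\in\A^\ell}\widehat\eps_{i,p}-2\gamma .
\]
There are at most $L^2$ pairs of levels and $\sum_{w\le K}1/w\le L$, so all tests together use at most $n_r$ comparisons. Algorithm~\ref{alg:ncomp} gives the pseudocode.

\begin{algorithm}
\caption{\ncomp\ (\textsc{Nested Comparisons Algorithm})}
\label{alg:ncomp}
\begin{algorithmic}[1]
\State \textbf{Input:} $K$ arms, horizon $T$, number of batches $B$
\State sample $\cS_0\supseteq\dots\supseteq\cS_{L-1}$; set $\A^\ell\gets\cS_\ell$ for all $\ell$; set $r\gets1$
\While{fewer than $T$ comparisons have been made}
\State find the live levels using~\eqref{eq:live}, and order each live active set at random
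\For{all live $\ell,\ell'$ and all $p\in\A^{\ell'}$}
\State add to the batch a test of $\A^\ell$ against $p$, with parameters~\eqref{eq:test}
\EndFor
\State pad the batch to size $\lceil n_r\rceil$ using arms of the pool (any arms, if the pool is empty)
\State run the batch, stopping if the horizon is reached
\State delete from each $\A^\ell$ all arms rejected by a test of $\A^\ell$ \Comment{elimination}
\State $r\gets r+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:analysis}

In this section the arms are numbered from best to worst. A subscript $r$ denotes the state after batch $r$, and $r=0$ denotes the initial state. The feedback from the last batch is never used, so we only consider completed batches. Let $\U_r$ be the pool, and let $x_\ell$ be the best arm of $\cS_\ell$. We track the quantities
\[
a_r^\ell=|\A_r^\ell|,\qquad
d_r^\ell=\max_{j\in\A_r^\ell}\eps_{x_\ell,j},\qquad
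N_r=\max_{\ell\text{ live}}2^\ell a_r^\ell,\qquad
D_r=\max_{j\in\U_r}\eps_j .
\]
Active sets only shrink, so a level that is live after batch $r$ was live at all earlier times. Hence all four quantities are non-increasing in $r$. The regret in batch $r+1$ is at most $2n_{r+1}D_r$, so our goal is to bound $D_r$.

Let $G$ be the \emph{good} event that the following four statements hold.
\begin{enumerate}
\item[(G1)] Every estimate in every test satisfies $|\widehat\eps_{j,p}-\eps_{j,p}|\le\gamma$.
\item[(G2)] For all levels $i<\ell$ with $|\cS_i|\ge L2^{\ell-i}$, the set $\cS_\ell$ contains one of the $L2^{\ell-i}$ best arms of $\cS_i$.
\item[(G3)] For all levels $\ell$ and all $n\in[K]$, we have $|\cS_\ell\cap[n]|\le L\max\{1,2^{-\ell}n\}$.
\item[(G4)] Whenever an active set of size $a$ is ordered, and for each $y\in[a]$, one of its $y$ best arms is placed at a position $w\le2La/y$.
\end{enumerate}

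\begin{lemma}\label{lem:good}
$\pr(G)\ge1-1/T$.
\end{lemma}
\begin{proof}
For (G1), if $c=0$ then $\gamma>1$ and there is nothing to prove. Otherwise $2c\gamma^2\ge L$, and by Hoeffding's inequality the estimate fails with probability at most $2e^{-L}$, conditional on the past. Each case of (G2) fails with probability at most $(1-2^{i-\ell})^{L2^{\ell-i}}\le e^{-L}$. Each case of (G4) fails with probability at most $(1-y/a)^{La/y}\le e^{-L}$. For (G3), a binomial variable with mean $\mu$ is at least $x=\lceil L\max\{1,\mu\}\rceil$ with probability at most $(e\mu/x)^x\le e^{-L}$, since $L\ge10$. A union bound gives $\pr(\overline G)\le5BL^2K^2e^{-L}\le1/T$.
\end{proof}

The event $\overline G$ therefore adds at most $1$ to the expected regret. We assume $G$ for the rest of this section.

\begin{lemma}\label{lem:basic}
Let level $\ell$ be live after batch $r\ge0$.
\begin{enumerate}
\item[(i)] The set $\cS_\ell$ is non-empty. If $\ell\ge1$, then $\A^i_r$ contains an arm $j>x_\ell$ for some $i<\ell$.
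\item[(ii)] We have $x_\ell\in\A_r^\ell$. For each test of level $\ell$ in batch $r$, with pivot $p$ and parameter $\gamma$, every $j\in\A_r^\ell$ satisfies $\eps_{j,p}\ge\eps_{x_\ell,p}-4\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from~\eqref{eq:live} and (G2). For (ii), consider a test of level $\ell$ in which $x_\ell$ is active. By (G1) and~\eqref{eq:mono}, every active $i$ satisfies
$\widehat\eps_{x_\ell,p}\ge\eps_{x_\ell,p}-\gamma\ge\eps_{i,p}-\gamma\ge\widehat\eps_{i,p}-2\gamma$.
So $x_\ell$ is never rejected. If $j$ is not rejected, then $\widehat\eps_{j,p}\ge\widehat\eps_{x_\ell,p}-2\gamma$, and (G1) gives the claim.
\end{proof}

The next lemma relates sizes to gaps. It is the only place where the definition of $H$ is used, apart from the bound $H\ge K$.

\begin{lemma}\label{lem:count}
The following hold after every batch $r\ge0$.
\begin{enumerate}
\item[(i)] $N_r\le LK$. If $D_r>0$, then also $N_r\le2LHD_r$.
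\item[(ii)] If an integer $\ell\ge1$ is not a live level, then $N_r\le L2^\ell$.
\item[(iii)] If $\ell$ is live and $d_r^\ell>\eps_{x_\ell}/2$, then $a_r^\ell\le L\max\{1,\ 6\cdot2^{-\ell}Hd_r^\ell\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that some arm has gap in $(0,D]$. Then the arms with gap at most $D$ form a set $[n]$ with $n\ge2$ and $H\ge(n-1)/D$. Hence
\begin{equation}\label{eq:count}
n\le2HD .
\end{equation}

For (i), suppose that $\U_r\subseteq[n]$, and let $\ell$ attain the maximum defining $N_r$. By (G3), $N_r\le L\max\{2^\ell,n\}$. Either $\ell=0$, or~\eqref{eq:live} gives $N_r>L2^\ell$. In both cases $N_r\le Ln$. Now take $n=K$, or apply~\eqref{eq:count} with $D=D_r$.

For (ii), if $\ell\ge L$ then $N_r\le LK\le L2^\ell$. Otherwise, let $\ell_0\le\ell$ be the first level that is not live. Condition~\eqref{eq:live} fails for $\ell_0$, which means that $N_r\le L2^{\ell_0}$.

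For (iii), STI shows that all arms of $\A^\ell_r$ have gap at most $\eps_{x_\ell}+d_r^\ell\le3d_r^\ell$. One of them has positive gap, by SST. Apply~\eqref{eq:count} with $D=3d_r^\ell$, and then (G3).
\end{proof}

\begin{lemma}\label{lem:pivot}
Let $X$ be a set of arms with best arm $x$, let $p\ge x$ be an arm, and suppose that $\eps_{j,p}\ge\eps_{x,p}-\xi$ for all $j\in X$. Then $\eps_{x,j}\le\max\{\eps_{j',p},0\}+\xi$ for all $j,j'\in X$.
\end{lemma}
\begin{proof}
If $j\le p$, SST gives $\eps_{x,j}\le\eps_{x,p}\le\eps_{j',p}+\xi$. If $j>p$, STI gives $\eps_{x,j}\le\eps_{x,p}-\eps_{j,p}\le\xi$.
\end{proof}

We can now state what one batch achieves. Let $\omega_r=4L^3/\sqrt{n_r}$.

\begin{lemma}\label{lem:batch}
For every $r\ge1$ and every level $\ell$ that is live after batch $r$,
\begin{align}
d_r^\ell&\le\omega_r\,a_{r-1}^\ell\big/\sqrt{a_r^\ell},\label{eq:level}\\
D_r&\le\omega_r\,N_{r-1},\label{eq:allpairs}\\
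D_r&\le d_{r-1}^\ell+\omega_r\sqrt{N_{r-1}}.\label{eq:filter}
\end{align}
\end{lemma}
\begin{proof}
By (G4), one of the $a_r^\ell$ best arms of $\A_{r-1}^\ell$, say $p$, is at a position $w\le2La_{r-1}^\ell/a_r^\ell$. The worst arm $j'$ of $\A_r^\ell$ satisfies $j'\ge p$, so $\eps_{j',p}\le0$. Apply Lemma~\ref{lem:basic}(ii) to the test of $\A^\ell_{r-1}$ against $p$, and then Lemma~\ref{lem:pivot} with $X=\A_r^\ell$. This gives $d_r^\ell\le4L^2(wa_{r-1}^\ell/n_r)^{1/2}$, which implies~\eqref{eq:level}.

Next, let $p$ be at position $w$ in any of the orders of batch $r$, and let $\xi=4L^2\sqrt{wN_{r-1}/n_r}$. We claim that $\eps_{j,p}\ge\eps_{1,p}-(i+1)\xi$ for every level $i$ that is live after batch $r$ and every $j\in\A_r^i$. Lemma~\ref{lem:basic}(ii) gives $\eps_{j,p}\ge\eps_{x_i,p}-\xi$, which is the claim for $i=0$. For $i\ge1$, Lemma~\ref{lem:basic}(i) provides an arm $j'>x_i$ that is active at a lower level. By~\eqref{eq:mono} and induction on $i$, we have $\eps_{x_i,p}\ge\eps_{j',p}\ge\eps_{1,p}-i\xi$. This proves the claim. Since there are $L$ levels,
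\begin{equation}\label{eq:pool}
\eps_{j,p}\ge\eps_{1,p}-\omega_r\sqrt{wN_{r-1}}\qquad\text{for all }j\in\U_r .
\end{equation}

Arm $1$ is at some position $w\le N_{r-1}$ of $\A^0_{r-1}$. Taking $p=1$ in~\eqref{eq:pool} gives~\eqref{eq:allpairs}. For~\eqref{eq:filter}, let $p$ be the first arm in the order of $\A_{r-1}^\ell$, so that $w=1$ and $0\le\eps_{x_\ell,p}\le d_{r-1}^\ell$. Then apply~\eqref{eq:pool} and Lemma~\ref{lem:pivot} with $X=\U_r$ and $j'=x_\ell$.
\end{proof}

\subsection{Proof of the Worst-Case Bound in Theorem~\ref{thm:ub}}

Either $D_r=0$ or $D_r\ge\emin$, so the regret in batch $r+1$ is at most $2n_{r+1}D_r^2/\emin$. It suffices to show that
\[
n_{r+1}D_r^2\le64L^8\min\{K^2g,\ Kg^2\}\qquad\text{for all }r\ge0 .
\]
The bound by the first term is trivial for $r=0$. For $r\ge1$, it follows from~\eqref{eq:allpairs} and $N_{r-1}\le LK$.

The bound by the second term is trivial for $r\le2$, since then $n_{r+1}\le Kg^2$. Let $r\ge3$, and let $\ell$ be the least integer with $2^\ell\ge\sqrt{gK}$. Note that $\omega_{t-1}=\sqrt g\,\omega_t$ for all $t$. There are two cases.
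\begin{enumerate}
\item Level $\ell$ is not live after batch $r-1$. Then $N_{r-1}\le2L\sqrt{gK}$ by Lemma~\ref{lem:count}(ii), and~\eqref{eq:allpairs} gives $D_r\le2L\sqrt K\,\omega_{r-1}$.
\item Level $\ell$ is live after batch $r-1$. Then $a_{r-3}^\ell\le2^{-\ell}N_{r-3}\le L\sqrt{K/g}$, and~\eqref{eq:level} gives $d_{r-2}^\ell\le L\sqrt K\,\omega_{r-1}$. By~\eqref{eq:filter}, $D_r\le D_{r-1}\le2L\sqrt K\,\omega_{r-1}$.
\end{enumerate}
In both cases $n_{r+1}D_r^2\le64L^8K\,n_{r+1}/n_{r-1}=64L^8Kg^2$. \qed

\subsection{Proof of the Instance-Dependent Bound in Theorem~\ref{thm:ub}}

The term $K^2gH$ follows from the worst-case bound, because $1/\emin\le H$. It remains to prove the term $g^3H$. For $r\ge0$, define
\[
k_r=\frac{576L^8H^2}{n_r}\qquad\text{and}\qquad z_r=g\max\left\{\sqrt{gk_r},\ k_r\right\},
\qquad\text{so that}\qquad H\omega_r=\frac{\sqrt{k_r}}{6L}.
\]
We have $k_{r-1}=gk_r$. Since $H\ge K$, we also have $k_0\ge k_1\ge LH\ge LK$. We will show that $HD_r\le g^2k_r$. The first step is that every sufficiently sparse level supplies a good pivot.

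\begin{lemma}\label{lem:seed}
Let $r\ge1$, and let $\ell$ be live after batch $r$ with $2^\ell\ge g\sqrt{k_r}$. Then $d_r^\ell\le\eps_{x_\ell}/2$ or $Hd_r^\ell\le z_{r+1}/6$.
\end{lemma}
\begin{proof}
Suppose that $d_r^\ell>\eps_{x_\ell}/2$. The same then holds at all earlier times. We drop the superscript $\ell$. Let $\mu=1/(g\sqrt{k_r})\ge2^{-\ell}$ and $f_t=k_t\max\{\mu^2g^2,\mu\}$. We claim that $a_t\le\max\{L,f_t\}$ for $0\le t<r$.

For $t=0$, we have $a_0\le\mu N_0\le\mu k_0\le f_0$. Let $t\ge1$ and suppose that $a_t>L$. Then $a_{t-1}>L$, so $a_{t-1}\le f_{t-1}=gf_t$ by induction. Lemma~\ref{lem:count}(iii) and~\eqref{eq:level} give
\[
a_t\le6L\mu Hd_t\le\mu\sqrt{k_t}\;a_{t-1}/\sqrt{a_t}.
\]
Hence $a_t^3\le\mu^2g^2k_t\,f_t^2\le f_t^3$, which proves the claim.

Finally, $f_{r-1}=\max\{g,\sqrt{k_r}\}\ge1$, so $a_{r-1}\le Lf_{r-1}$. By~\eqref{eq:level},
\[
Hd_r\le\frac{\sqrt{k_r}}{6L}\,a_{r-1}\le\frac16\max\left\{g\sqrt{k_r},\ k_r\right\}=\frac{z_{r+1}}6 .\qedhere
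\]
\end{proof}

The second step is that, after each batch, the pool is either small or contains only good arms.

\begin{lemma}\label{lem:dichotomy}
Let $r\ge1$ and $D_r>0$. Then $N_r\le2Lg\sqrt{gk_r}$ or $HD_r\le z_r$.
\end{lemma}
\begin{proof}
We use induction on $r$. By Lemma~\ref{lem:count}(i), either conclusion implies $N_r\le2Lz_r$. For $r=1$, we have $HD_1\le H\le k_1\le z_1$.

Let $r\ge2$, and let $\ell$ be the least non-negative integer with $2^\ell\ge g\sqrt{k_{r-1}}=g\sqrt{gk_r}$. If $\ell$ is not a live level after batch $r$, then $\ell\ge1$, and Lemma~\ref{lem:count}(ii) gives the first conclusion.

Otherwise $x_\ell\in\U_r$, so $\eps_{x_\ell}\le D_r$. Lemma~\ref{lem:seed}, applied to batch $r-1$, gives $Hd_{r-1}^\ell\le\max\{HD_r/2,\ z_r/6\}$. By induction, $N_{r-1}\le2Lz_{r-1}\le2Lgz_r$. Substituting these bounds in~\eqref{eq:filter} and using $gk_r\le z_r$, we get
\[
HD_r\le\max\left\{\frac{HD_r}2,\ \frac{z_r}6\right\}+\frac{\sqrt{2L\,gk_r\,z_r}}{6L}
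\le\max\left\{\frac{HD_r}2,\ \frac{z_r}6\right\}+\frac{z_r}6 .
\]
Therefore $HD_r\le z_r/3$.
\end{proof}

We now show that $HD_r\le g^2k_r$ for all $r\ge0$. This is clear if $r\le1$ or $D_r=0$, so assume otherwise. If $HD_{r-1}\le gk_{r-1}=g^2k_r$, we are done because $D_r\le D_{r-1}$. If not, Lemma~\ref{lem:dichotomy} shows that $N_{r-1}\le2Lg\sqrt{gk_{r-1}}$ or $HD_{r-1}\le g\sqrt{gk_{r-1}}$. The second alternative implies the first, by Lemma~\ref{lem:count}(i). So $N_{r-1}\le2Lg^2\sqrt{k_r}$, and~\eqref{eq:allpairs} gives $HD_r\le g^2k_r/3$.

The regret in batch $r+1$ is therefore at most $2n_{r+1}g^2k_r/H=1152L^8g^3H$. Summing over the batches completes the proof of Theorem~\ref{thm:ub}. \qed

\section{Lower Bounds}\label{sec:lb}

Theorems~\ref{thm:lb2} and~\ref{thm:lb3} follow from one construction, with different parameters. Fix an integer $m\ge0$ and numbers $\frac14\ge\Delta_0\ge\dots\ge\Delta_{m+1}>0$. An assignment $\tau$ of the arms to \emph{tiers} $0,\dots,m+2$ defines an instance, in which higher tiers are better:
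\[
\eps_{x,y}=\Delta_{\tau(y)}\ \text{ if }\tau(x)>\tau(y),\qquad\qquad\eps_{x,y}=0\ \text{ if }\tau(x)=\tau(y).
\]
If $\tau(x)\ge\tau(y)\ge\tau(z)$, then $\eps_{x,z}=\max\{\eps_{x,y},\eps_{y,z}\}$. So every such instance satisfies SST and STI.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Family of Instances.} Fix two arms $u$ and $v$. Distribute the other $K-2$ arms over tiers $0,\dots,m$, with $K_i-2\ge0$ of them in tier $i$. The instances differ only in the tiers of $u$ and $v$.
\begin{itemize}
\item In $I_i$, for $0\le i\le m$, both $u$ and $v$ are in tier $i$. This tier then has $K_i$ arms.
\item In $J$, arm $u$ is in tier $m+2$ and arm $v$ is in tier $m+1$.
\item In $J'$, arm $v$ is in tier $m+2$ and arm $u$ is in tier $m+1$.
\end{itemize}
\end{minipage}}
\end{center}

The hard instance will be a relabeling of $J$. It has a unique best arm, and
\begin{equation}\label{eq:H}
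\emin=\Delta_{m+1},\qquad H=\frac1{\Delta_{m+1}}+\sum_{i=0}^m\frac{K_i-2}{\Delta_i}.
\end{equation}
The instances $I_i$ serve only as reference distributions. So does the instance $F$ in which all arms are tied. Note that $I_0=F$ when $m=0$.

\subsection{Hiding the Best Two Arms}

Fix a policy with $B$ batches. We assume that \emph{either its sizes are fixed, or its sizes are announced and $m=0$}. We may also assume that the policy is \emph{symmetric}, meaning that it starts by relabeling the arms uniformly at random. Indeed, the regret of the symmetrized policy on $J$ is the average regret of the original policy over the relabelings of $J$.

Let $t_i$ be the number of comparisons in the first $i$ batches, with $t_i=0$ for $i\le0$. Define
\[
h=(T/K)^{1/(B+m+1)},\qquad T_i=Kh^{\,i+m+1},\qquad\eta=\frac1{16(m+3)B}.
\]
Following~\cite{GHRZ19}, let $E_r$ be the event that $r$ is the first index in $[B]$ with $t_r\ge T_r$. Since $t_B=T=T_B$, exactly one of these events occurs. Fix $r\in[B]$ with $\pr_F(E_r)\ge1/B$, and let $s=r-m-2$. The index $s$ may be negative, but always $T_s\ge K$.

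The parameters of the family are chosen after $r$. We require that
\begin{equation}\label{eq:cond}
T_s\Delta_0^2\le\eta^3K_0,\qquad
T_{s+i}\Delta_i^2\le\eta^3K_{i-1}\ \ (1\le i\le m),\qquad
T_{r-1}\Delta_{m+1}^2\le\eta^3K_m^2 .
\end{equation}

It is convenient to \emph{stop} the policy just before any batch $i<r$ that would make $t_i\ge T_i$, so that this batch and all later ones are empty. The stopped policy is symmetric, always has $t_i\le T_i$ for $i<r$, and agrees with the original policy on $E_r$. All probabilities below refer to the stopped policy.

The \emph{history after batch $i$} consists of the random bits and the outcomes of the first $i$ batches. For $i\le0$, it consists of the random bits only. It determines all comparisons in the first $i+1$ batches. We write $\TV_i(I,I')$ for the total variation distance between its distributions under instances $I$ and $I'$.

\begin{lemma}\label{lem:change}
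Let $I$ and $I'$ be instances whose win probabilities lie in $[\frac14,\frac34]$. Suppose that they differ only on a set $W$ of pairs, and there by at most $2\Delta$. Let $X$ be the number of comparisons of pairs from $W$ in the first $i$ batches. Then
\[
\TV_i(I,I')\le\pr_I\left(X>\eta^2/\Delta^2\right)+4\eta .
\]
\end{lemma}
\begin{proof}
Let $n=\lfloor\eta^2/\Delta^2\rfloor$. Consider a hybrid environment that answers the first $n$ comparisons from $W$ according to $I$, and all other comparisons according to $I'$. It can be coupled with $I$ so that the two histories agree unless $X>n$.

The hybrid differs from $I'$ in at most $n$ comparisons. For Bernoulli distributions, $D_{\mathrm{KL}}(p\,\|\,p')\le(p-p')^2/(p'(1-p'))$. By the chain rule, the divergence between the histories under the hybrid and under $I'$ is at most $\frac{16}3n(2\Delta)^2\le\frac{64}3\eta^2$. By Pinsker's inequality, their distance is at most $4\eta$. The triangle inequality completes the proof.
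\end{proof}

The next lemma says that, from the policy's point of view, $u$ and $v$ rise by only one tier per batch. After they leave tier $m$, another batch is needed to tell them apart.

\begin{lemma}\label{lem:hide}
Under~\eqref{eq:cond}, we have $\TV_{s+i}(J,I_i)\le8(i+1)\eta$ for $0\le i\le m$, and $\TV_{r-1}(J,J')\le8(m+2)\eta$.
\end{lemma}
\begin{proof}
The instances $J$ and $I_i$ differ only on pairs that contain $u$ or $v$. They agree on such a pair if its other arm is in a tier below $i$. On the remaining pairs, both instances have $|\eps_{x,y}|\le\Delta_i$. So they differ by at most $2\Delta_i$. Let $X_i$ be the number of comparisons involving $u$ or $v$ in the first $s+i$ batches.

Under $I_j$, the $K_j$ arms of tier $j$ are interchangeable, and they include $u$ and $v$. The policy is symmetric and each comparison involves at most two arms. Hence
\begin{equation}\label{eq:sym}
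\E_{I_j}[X_i]\le4T_{s+i}/K_j\qquad\text{for }0\le i,j\le m .
\end{equation}

For $i=0$, Markov's inequality with~\eqref{eq:sym} and~\eqref{eq:cond} gives $\pr_{I_0}(X_0>\eta^2/\Delta_0^2)\le4\eta$. By Lemma~\ref{lem:change}, $\TV_s(J,I_0)\le8\eta$.

For $i\ge1$, the same argument gives $\pr_{I_{i-1}}(X_i>\eta^2/\Delta_i^2)\le4\eta$. The variable $X_i$ is determined by the history after batch $s+i-1$. So, by induction,
\[
\pr_J\left(X_i>\eta^2/\Delta_i^2\right)\le4\eta+\TV_{s+i-1}(J,I_{i-1})\le4\eta+8i\eta .
\]
Lemma~\ref{lem:change} now gives $\TV_{s+i}(J,I_i)\le8(i+1)\eta$.

Finally, $J$ and $J'$ differ only on the pair $\{u,v\}$, and there by $2\Delta_{m+1}$. Let $Y$ be the number of comparisons of this pair in the first $r-1=s+m+1$ batches. Under $I_m$, all pairs of distinct arms in tier $m$ are interchangeable, so
\[
\E_{I_m}[Y]\le T_{r-1}\Big/\binom{K_m}2\le4T_{r-1}/K_m^2 .
\]
By~\eqref{eq:cond}, $\pr_{I_m}(Y>\eta^2/\Delta_{m+1}^2)\le4\eta$. As $Y$ is determined by the history after batch $s+m$, the same event has probability at most $4\eta+8(m+1)\eta$ under $J$. One more application of Lemma~\ref{lem:change} completes the proof.
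\end{proof}

So far we have not used the restriction on batch sizes. It is needed in the next lemma, to ensure that the policy cannot shorten batch $r$.

\begin{lemma}\label{lem:regret}
Under~\eqref{eq:cond}, the expected regret on $J$ is at least $T_r\Delta_{m+1}/(8B)$.
\end{lemma}
\begin{proof}
If the sizes are fixed, then $E_r$ depends only on the random bits, so $\pr_J(E_r)=\pr_F(E_r)$. If the sizes are announced and $m=0$, then $E_r$ is determined by the history after batch $r-2=s$, and $F=I_0$, so Lemma~\ref{lem:hide} applies. In both cases, $\pr_J(E_r)\ge1/B-8\eta$.

The first $r$ batches make $2t_r$ choices of arms. Let $E^-$ be the event that $E_r$ occurs and at most $t_r$ of these choices are $u$. Let $E^+=E_r\setminus E^-$. The regret is at least $T_r\Delta_{m+1}/2$ on $E^-$ under $J$, and also on $E^+$ under $J'$. Both events are determined by the history after batch $r-1$. By Lemma~\ref{lem:hide},
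\[
\pr_J(E^-)+\pr_{J'}(E^+)\ge\pr_J(E_r)-8(m+2)\eta\ge\frac1B-8(m+3)\eta=\frac1{2B}.
\]
So the expected regrets on $J$ and $J'$ sum to at least $T_r\Delta_{m+1}/(4B)$. They are equal because the policy is symmetric.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lb2} and~\ref{thm:lb3}}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Take $m=0$, so that $K_0=K$ and $s=r-2$. For the first claim, set
\[
\Delta_0^2=\Delta_1^2=\eta^3\min\left\{\frac K{T_{r-2}},\ \frac{K^2}{T_{r-1}}\right\}.
\]
Then~\eqref{eq:cond} holds, and $\Delta_0\le\frac14$ because $T_{r-2}\ge K$. By Lemma~\ref{lem:regret} and~\eqref{eq:H},
\[
\E[R(T)]\ge\frac{T_r\Delta_1^2}{8B\,\emin}=\frac{\eta^3\min\{Kh^2,\ K^2h\}}{8B\,\emin}.
\]

For the second claim, set $\Delta_0^2=\eta^3K/T_{r-2}$ and $\Delta_1^2=\eta^3K^2/T_{r-1}$. Again~\eqref{eq:cond} holds and $\Delta_0\le\frac14$. Since $K^3\le h$, we have $\Delta_1/\Delta_0=\sqrt{K/h}\le1/K$. So $H\le2/\Delta_1$ by~\eqref{eq:H}, and
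\[
\frac{\E[R(T)]}H\ge\frac{T_r\Delta_1^2}{16B}=\frac{\eta^3K^2h}{16B}.
\]
Both claims follow because $\eta=1/(48B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb3}]
For $0\le i\le m$, let $y_i=Kh^{\,1-i-2^{-i}}$. Then $K=y_0\ge y_1\ge\dots\ge y_m\ge Kh^{-m}\ge1$, and
\begin{equation}\label{eq:rec}
h^iy_i^2=Ky_{i-1}\qquad\text{for }1\le i\le m .
\end{equation}

\emph{Tier sizes.} For $1\le i\le m$, set $K_i-2=\lfloor y_i/(2m+2)\rfloor$. The sum of these numbers is less than $K/2$, and is zero if $K\le3$. So it is at most $K-2$, and we put the remaining arms other than $u,v$ in tier $0$. Then $K_0\ge K/2$. For all $0\le i\le m$, we have
\[
K_i\ge\frac{y_i}{2m+2}\qquad\text{and}\qquad K_i-2\le y_i .
\]

\emph{Gaps.} Let $\theta=\eta^3/(2m+2)^2$ and $Z=\sqrt{KT_s/\theta}$. Set $\Delta_i=y_i/Z$ for $0\le i\le m$, and $\Delta_{m+1}=\Delta_m$. These numbers are non-increasing, and $\Delta_0^2=\theta K/T_s\le\theta\le\frac1{16}$. We check~\eqref{eq:cond}, using~\eqref{eq:rec} in the second line and $K\ge h^{m+1}$ in the third:
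\begin{align*}
T_s\Delta_0^2&=\theta K\le\eta^3K_0,\\
T_{s+i}\Delta_i^2&=\theta\,h^iy_i^2/K=\theta\,y_{i-1}\le\eta^3K_{i-1}\qquad(1\le i\le m),\\
T_{r-1}\Delta_{m+1}^2&=\theta\,h^{m+1}y_m^2/K\le\theta\,y_m^2\le\eta^3K_m^2 .
\end{align*}

\emph{Regret.} Each of the $m+2$ terms of $H$ in~\eqref{eq:H} is at most $Z$. By Lemma~\ref{lem:regret} and $T_r=h^{m+2}T_s$,
\[
\frac{\E[R(T)]}H\ge\frac{T_r\,y_m}{8B(m+2)Z^2}=\frac{\theta\,h^{m+2}\,y_m}{8B(m+2)K}=\frac{\theta\,h^{\,3-2^{-m}}}{8B(m+2)} .
\]
The theorem follows because $\theta=\Omega(B^{-3}(m+1)^{-5})$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

Here $T/K=q^b$ and $K\ge q$. Recall that a bound on instance-dependent overhead implies the same bound on worst-case overhead.

\paragraph{Lower bounds.} Consider announced sizes with $B<2b-1$. Theorem~\ref{thm:lb2} has $h=q^{b/(B+1)}$ with $b/(B+1)>\frac12$. The worst-case overhead is $\Omega(h\min\{K,h\})$, which exceeds $q$ by a power of $q$. So $B\ge2b-1$ is necessary for announced sizes, and hence for fixed sizes. The conversion in \S\ref{sec:policies} then gives $B\ge b$ for adaptive sizes.

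For fixed sizes and instance-dependent overhead, apply Theorem~\ref{thm:lb3} with $m=\lceil\log_2b\rceil$. Since $B\ge2b-1$, we have $h=q^{b/(B+m+1)}\le q$, and so $K\ge h^{m+1}$. Overhead $\widetilde O(q)$ therefore requires $(3-2^{-m})b\le B+m+1$. This implies $B\ge3b-m-2$.

\paragraph{Upper bounds.} In Theorem~\ref{thm:ub}, $B=2b+1$ gives $g^2=q$, and $B=3b+1$ gives $g^3=q$. For adaptive sizes, use~\eqref{eq:agn} with
\[
\eta=\frac1{\kappa\sqrt b},\qquad m=\left\lceil\frac1\eta\ln\frac1\eta\right\rceil,\qquad B=\left\lceil\frac{b+\kappa}{1-b^{-1/2}}\right\rceil .
\]
Then $(1-\eta)^m\le\eta$ and $K^\eta T^{1/B}\le q$, while $B+m=b+O(\sqrt b\log^2b)$. Inserting empty batches gives $2b+o(b)$ for announced sizes. \qed

\end{document}
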